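# When Is Latent Causal Invariance Learnable at a Polynomial Rate? A Criterion for Analytic Decoders under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2020) asked whether the invariant mechanisms of a latent causal model can be learned efficiently for out-of-distribution (OOD) prediction. We study this for latent factors in a cube of fixed dimension, real-analytic mechanisms, and known Gaussian input noise of fixed variance. The learner has labels from one environment with latent density bounded below, and unlabeled inputs from an arbitrary test environment. We characterize the decoders for which the test Bayes risk can be approached at a polynomial rate. One closed-form method, which does not know the decoder, succeeds for all of them.

When the decoder's image lies in a complex manifold with regular defining equations of finite order, the criterion is geometric. For one latent variable, it says that Brownian motion on this manifold is transient. We deduce that every analytic embedding, followed by an expanding softplus layer with almost any weights and an injective linear layer, admits polynomial rates. In contrast, ReLU, sigmoid, tanh, GELU and SiLU networks admit none, even for a known logistic label mechanism (with at most countably many exceptional intercepts).

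## 1 Introduction

A predictor that relies on spurious correlation can fail in a new environment. The latent causal invariance model (LaCIM) of Sun et al. (2020) describes this with latent factors $S$ and $Z$. Both generate the input $X$ through a noisy decoder, but only $S$ generates the label $Y$. These mechanisms are fixed, while a hidden confounder changes the law of $(S,Z)$ across environments. Sun et al. ask whether the mechanisms can be identified and learned efficiently enough to predict out of distribution. Their theory treats identification.

Their argument begins by dividing by the characteristic function of the input noise. With finite data this deconvolution is very unstable, and it is usually associated with logarithmic rates. The noise cannot be ignored either. Without it, an injective decoder would make $p(y\mid x)$ the same in all environments.

We show that the shape of the decoder decides whether this instability can be overcome. All results assume bounded latent factors and known Gaussian noise.

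**(i) Statistically**, polynomial-rate OOD prediction with analytic mechanisms is equivalent to an approximation property of the decoder, which we call stability (Theorem 4.2).

**(ii) Geometrically**, a decoder of finite order is stable exactly when its complexified image carries a bounded plurisubharmonic barrier (Theorem 4.4). In a one-dimensional case with known mechanisms, the optimal exponent is a Brownian escape probability (Theorem 4.5).

**(iii) Algorithmically**, one method attains a polynomial rate for every stable decoder, given a training latent density bounded below and unlabeled test inputs (Section 4.3).

**(iv) For neural decoders**, $d+1$ softplus neurons with almost any weights make $d$ latent factors stable, and $d$ neurons never do. With meromorphic or piecewise linear activations, no width or depth suffices (Section 5).

## 2 Related Work

Identifiability results for latent causal models concern population distributions (Khemakhem et al., 2020; Sun et al., 2020; Ng et al., 2026). Lee et al. (2026) give finite-sample guarantees for linear decoders. Chae et al. (2023) treat nonlinear generators, with bounds that require the noise to vanish.

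At a fixed Gaussian noise level, rates are logarithmic for errors-in-variables regression and manifold estimation under finite smoothness (Fan and Truong, 1993; Genovese et al., 2012). Comte and Taupin (2007) obtain faster rates when the latent density is also very smooth. We assume no smoothness of latent laws. For a directly observed normal mean, Stefanski (1989) ties unbiased estimation to entire functions and shows that the logistic function has no unbiased estimator. Chen et al. (2025) exclude polynomial rates for non-analytic functionals, and Kang et al. (2026) study empirical Bayes estimation of nonlinear functions. The closest positive result is that of González-Sanz et al. (2025), who recover algebraic sets of fixed degree from debiased moments. To our knowledge, it was not known that a neural decoder can make every analytic function of the latent factors estimable at a polynomial rate.

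Several ingredients are classical. Our method combines adjusted least squares (Chan and Mak, 1985) with empirical Bayes (Robbins, 1956). Our lower bounds dualize a two-point argument, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). The approximation arguments follow the pattern of the Bernstein–Walsh theorem and its $\bar\partial$ proof. The transience result behind the softplus theorem is due to Lyons and McKean (1984).

## 3 Preliminaries

**Problem setting.** Let $V=(S,Z)\in\mathcal V=[-1,1]^d$ and
$$X=F(V)+\varepsilon\in\mathbb R^q,\qquad \mathbb E[Y\mid V]=g(V),\qquad \mathbb E[Y^2\mid V]\le1,$$
where $\varepsilon\sim\mathcal N(0,I_q)$ is independent of $(V,Y)$. Any known nonsingular covariance reduces to this case by whitening. In LaCIM, $g$ depends only on $S$. We write $g(V)$ because the split is unknown and $Z$ may be empty. Vector and categorical labels are handled coordinatewise.

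An *environment* is any probability law for $V$. This covers all confounders and all interventions on the latent factors. We observe $n$ labeled pairs from a training environment $\mu$ and $n$ independent inputs from a test environment $Q$.

The Bayes predictor $m_Q(x)=\mathbb E_Q[Y\mid X=x]$ depends on $Q$, which is why test inputs are needed. The excess squared risk of a predictor $m$ is
$$\mathcal R_Q(m)=\mathbb E_Q\big(m(X)-m_Q(X)\big)^2 .$$
Our lower bounds concern the *oracle risk*
$$\mathfrak R_n(F,g)=\inf_{\hat m}\sup_Q\mathbb E\,\mathcal R_Q(\hat m).$$
Here $\hat m$ may be randomized, sees the $n$ test inputs, and knows $F$ and $g$. No number of labeled training environments can improve on it.

**Notation.** We write $\|u\|_\infty$ for the supremum on $\mathcal V$, and $\|P\|_1$ for the sum of the absolute coefficients of a polynomial. For $v\in\mathbb C^d$, write $v_j=\cos(\vartheta_j+i\eta_j)$ and put
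$$\Gamma(v)=\max_j|\eta_j|,\qquad \mathcal V_\delta=\{\Gamma<\delta\}.$$
The class $\mathcal G_\delta$ consists of functions that are real on $\mathcal V$, and holomorphic and bounded by one on $\mathcal V_\delta$. Every real-analytic function on $\mathcal V$ is a multiple of a member of some $\mathcal G_\delta$. An *analytic embedding* is an injective real-analytic map whose differential is injective everywhere. Constants $C$ may change between lines. We abbreviate plurisubharmonic to psh.

## 4 Methodology

### 4.1 Stable Decoders

A degree-$k$ monomial in $F(V)$ has an unbiased estimator with variance roughly $k!$. Thus $e^{O(T)}$ samples give access to degree $O(T/\log T)$. Approximating an analytic function within $e^{-T}$ generally takes degree of order $T$ in $V$. A stable decoder closes this gap.

**Definition 4.1 (Stability).** A decoder $F$ is *stable* if there is $C_F\geq1$ with the following property. For all large $T$ and every real polynomial $u$ with $\deg u\le T$ and $\|u\|_\infty\le1$, some real polynomial $P$ satisfies
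$$\deg P\le C_FT/\log T,\qquad \|P\|_1\le e^{C_FT},\qquad \|P\circ F-u\|_\infty\le e^{-T}.$$

An affine substitution multiplies $\|P\|_1$ by at most $C^{\deg P}=e^{o(T)}$. Hence $F$ is stable whenever some affine function of $F$ is. In particular, stability does not depend on the noise level.

**Theorem 4.2 (Learnability).** For a real-analytic decoder $F$, the following are equivalent.

(a) $F$ is stable.

(b) For every $\delta>0$ there is $c>0$ such that the outputs $\hat P,\hat m$ of Section 4.3 satisfy
$$\mathbb P\big(\|\hat P\circ F-g\|_\infty>n^{-c}\big)\le n^{-1/3},\qquad \mathbb E\,\mathcal R_Q(\hat m)\le n^{-c}.$$
For each $\kappa>0$ this holds for all large $n$, uniformly over $g\in\mathcal G_\delta$, training laws $\mu\ge\kappa\,\mathrm{Leb}$ on $\mathcal V$, and all test laws $Q$.

(c) For some $\delta,c>0$, we have $\sup_{g\in\mathcal G_\delta}\mathfrak R_n(F,g)\le n^{-c}$ for all large $n$.

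So either one labeled environment gives a polynomial rate on every analytic class, or even knowing both mechanisms gives one on no such class. In the first case, $\hat P(F(s,z))$ is within $n^{-c}$ of $\mathbb E[Y\mid do(s)]$ for every $z$. The learned mechanism is therefore free of the spurious factor to that accuracy.

### 4.2 Geometric Analysis

**Definition 4.3 (Finite order).** Let $q>d$. An analytic embedding $F$ has *order* $\varrho\in(0,\infty)$ if there is an entire map $\Phi:\mathbb C^q\to\mathbb C^{q-d}$ such that

1. $\Phi\circ F=0$;
2. $d\Phi$ has full rank on $\{\Phi=0\}$;
3. $|\Phi(x)|\le\exp\big(C(1+|x|)^\varrho\big)$.

Let $\Sigma$ be the connected component of $\{\Phi=0\}$ containing $F(\mathcal V)$. For some $\delta_0>0$, $F$ maps $\mathcal V_{\delta_0}$ biholomorphically onto an open subset of $\Sigma$. A *barrier* is a psh function $\psi:\Sigma\to[0,1]$ such that, for some $0<\delta_1<\delta_2<\delta_3<\delta_0$,
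$$\sup_{\mathcal V_{\delta_1}}\psi\circ F<\inf_{\mathcal V_{\delta_3}\setminus\mathcal V_{\delta_2}}\psi\circ F .$$

**Theorem 4.4 (Geometric criterion).** A decoder of finite order is stable if and only if it has a barrier. For $d=1$, this holds if and only if Brownian motion on the Riemann surface $\Sigma$ is transient.

For $d=1$, let $\mathsf e(x)$ be the probability that Brownian motion started at $x\in\Sigma$ never hits $F(\mathcal V)$. For real-analytic $g$, define
$$\theta(g)=\sup\{\theta\in(0,1]:\ g\circ F^{-1}\text{ extends holomorphically to }\{\mathsf e<\theta\}\}.$$

**Theorem 4.5 (Exact oracle exponent).** Let $d=1$, let $F$ have order $\varrho<2$, and let $\Sigma$ be transient. Suppose that $\theta(g)<1$ and that $\{\mathsf e<\theta\}$ is relatively compact for every $\theta<\theta(g)$. Then
$$\limsup_{n\to\infty}\frac{\log\mathfrak R_n(F,g)}{\log n}=-\theta(g).$$

The exponent is thus the escape probability from the first obstruction to continuing $g$, at every noise level. By the strong Markov property, $\mathsf e$ is bounded away from zero outside any neighborhood of $F(\mathcal V)$. So $\theta(g)>0$, and the hypotheses on $g$ hold whenever it has a pole close enough to $\mathcal V$.

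### 4.3 Learning and Inference

Let $\mathrm{He}_\beta$ be the monic multivariate Hermite polynomials, so that $\mathbb E\,\mathrm{He}_\beta(a+\varepsilon)=a^\beta$. Set
$$k=\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor,\qquad \lambda=n^{-1/4},\qquad J=\lceil\log n\rceil .$$

**Learning.** For $|\beta|,|\beta'|\le k$, compute from the labeled sample
$$\hat G_{\beta\beta'}=\frac1n\sum_i\mathrm{He}_{\beta+\beta'}(X_i),\qquad \hat b_\beta=\frac1n\sum_iY_i\,\mathrm{He}_\beta(X_i).$$
Put $\hat p=(\hat G+\lambda I)^{-1}\hat b$, or zero if the matrix is singular. The learned mechanism is $\hat P(x)=\sum_\beta\hat p_\beta x^\beta$.

**Inference.** From the test inputs $X_i'$, compute
$$\hat w(x)=\sum_{|\beta|\le J}\frac{\mathrm{He}_\beta(x)}{\beta!}\cdot\frac1n\sum_i\mathrm{He}_\beta(X_i').$$
For a polynomial $P$, let $\hat m_P$ be $P(\nabla)\hat w/\hat w$ clipped to $[-1,1]$, with value zero where $\hat w=0$. The prediction is $\hat m=\hat m_{\hat P}$.

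The method uses none of $F$, $d$ or $\delta$. It takes $n(\log n)^{O(q)}$ arithmetic operations.

## 5 Neural Decoders

Let $\mathrm{sp}(t)=\log(1+e^t)$ be the softplus activation, applied coordinatewise.

**Theorem 5.1 (Softplus).** Let $h:\mathcal V\to\mathbb R^m$ be any analytic embedding, let $W\in\mathbb R^{m'\times m}$, and let $b,b'$ be any biases.

(i) Suppose $m'>m$. For every $W$ outside a Lebesgue-null set depending only on $m,m'$, and every injective $B$, the decoder $F=B\,\mathrm{sp}(Wh+b)+b'$ is stable.

(ii) With a skip connection, $F=B\,\mathrm{sp}(Wh+b)+B'h+b'$ is stable whenever $W$ and $[B\ B']$ are injective.

(iii) No decoder with values in a $d$-dimensional affine subspace is stable. Hence, for one hidden layer, the width $d+1$ in (i) is minimal.

Part (i) covers almost every softplus network with widths $d\le m_1\le\dots\le m_{L-1}<m_L\le q$ and a linear output layer. The proof gives an explicit Diophantine condition on $W$. For example, $v\mapsto(\mathrm{sp}(v),\mathrm{sp}(\sqrt2\,v))$ is stable.

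**Theorem 5.2 (Other activations).** Let $F$ be any finite feedforward network, possibly with skip connections. Suppose each activation is either piecewise linear or meromorphic on $\mathbb C$ without real poles. Let $Y\in\{\pm1\}$ follow the logistic mechanism
$$\mathbb P(Y=1\mid S=s)=\big(1+e^{-a\cdot s-a_0}\big)^{-1},\qquad a\ne0 .$$
For all but countably many $a_0$, and for every $c>0$, we have $\mathfrak R_n(F,g)>n^{-c}$ for infinitely many $n$. If all activations are entire or piecewise linear, there are no exceptional $a_0$.

This includes ReLU, sigmoid, tanh, GELU, SiLU and linear networks. With any injective decoder, the population laws determine $m_Q$. The two theorems therefore separate models that identifiability cannot distinguish.

The reason lies in the complex graphs of the activations. The graph of a meromorphic function is a plane with countably many punctures, which is recurrent. The graph of softplus is the surface $e^y=1+e^t$, which is transient.

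## 6 Conclusions & Discussions

For analytic LaCIM with known Gaussian noise, polynomial-rate OOD prediction is a property of the decoder. When the property holds, one labeled environment with density bounded below suffices, together with unlabeled test inputs. When it fails, further labeled training environments cannot restore it.

The results are asymptotic in fixed dimension, and the exponents may be small. Stability depends on analytic continuation, so it can differ between decoders that are close on the cube. We do not recover the individual coordinates of $S$ and $Z$. The optimal exponent with unknown mechanisms remains open.

## 7 Supplementary Materials

Put $R_0=\max_{\mathcal V}|F|$. Polydiscs are centered at the origin.

### 7.1 Classical Tools

**(T1) Polynomials on a cube.** If $\deg u\le T$, the Bernstein and Nikolskii inequalities give
$$|u(v)|\le e^{dT\Gamma(v)}\|u\|_\infty,\qquad \|u\|_\infty\le C(T+1)^d\|u\|_{L^2(\mathcal V)}.$$
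Suppose $w$ is holomorphic with $|w|\le M$ on $\mathcal V_\delta$. Truncating its Chebyshev series at degree $T$ leaves an error at most $CMe^{-\delta T/2}$ on $\mathcal V$. The three-lines theorem, applied to $\zeta\mapsto w(\cos(\vartheta+\zeta\eta))$, gives
$$|w(v)|\le\|w\|_\infty^{1-\Gamma(v)/\delta}M^{\Gamma(v)/\delta}.\tag{1}$$

**(T2) Bernstein–Walsh–Siciak** (Siciak, 1981). Let $E\subset\mathbb R^m$ be compact and $O\supset E$ open in $\mathbb C^m$. There are $C,c>0$ such that every bounded holomorphic $U$ on $O$ is within $Ce^{-cj}\sup_O|U|$ on $E$ of a polynomial of degree at most $j$.

**(T3) Hörmander's estimate** (Demailly, 2012, Ch. 5). Let $\Sigma\subset\mathbb C^q$ be a closed complex submanifold of dimension $d$, with the induced metric. Suppose $\varphi-\epsilon|x|^2$ is psh on $\Sigma$, where $\epsilon>0$. For each $\bar\partial$-closed $(d,1)$-form $\alpha$ with $\int|\alpha|^2e^{-\varphi}<\infty$, there is a $(d,0)$-form $\sigma$ with $\bar\partial\sigma=\alpha$ and $\int|\sigma|^2e^{-\varphi}\le C_\epsilon\int|\alpha|^2e^{-\varphi}$.

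**(T4) Ohsawa–Takegoshi–Manivel** (Demailly, 2012, Ch. 13). Let $D\subset\mathbb C^q$ be a polydisc. Let $\Phi:D\to\mathbb C^{q-d}$ be holomorphic, with $|\Phi|\le e^{-1}$ and $d\Phi$ of full rank on $\{\Phi=0\}$. Write $\wedge d\Phi=d\Phi_1\wedge\dots\wedge d\Phi_{q-d}$. Every holomorphic $h$ on $\{\Phi=0\}$ has a holomorphic extension $H$ with
$$\int_D|H|^2\le C_q\int_{\{\Phi=0\}}|h|^2\,|{\wedge}d\Phi|^{-2}.$$

**(T5) Potential theory** (Ransford, 1995; Grigor'yan, 1999; Demailly, 2012).

- If psh functions $\psi_j\ge0$ are locally uniformly bounded, the upper regularization $\psi^*$ of $\limsup\psi_j$ is psh. If $\psi^*\le a$ on a compact set, then $\psi_j\le a+o(1)$ uniformly there (Hartogs' lemma).
- A Riemann surface is recurrent exactly when all its bounded subharmonic functions are constant. This holds for $\mathbb C$ minus a closed countable set.
- The function $\mathsf e$ is continuous. It is the largest subharmonic function $\Sigma\to[0,1]$ vanishing on the arc $F(\mathcal V)$. If $\Sigma$ is transient, $\mathsf e$ is positive off that arc.

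**(T6) Lyons and McKean (1984).** The maximal abelian cover of the twice-punctured plane is transient.

**Lemma 7.1 (Truncation).** Suppose there are $C,\gamma>0$ with the following property. For all large $T$ and each $u$ in Definition 4.1, some $H$ is holomorphic and bounded by $e^{CT}$ on the polydisc of radius $T^\gamma$, and $\|H\circ F-u\|_\infty\le e^{-T}/2$. Then $F$ is stable.

*Proof.* Suppose $|H|\le M$ on the polydisc of radius $R\ge2\max(1,R_0)$. Cauchy's estimate $|H_\beta|\le MR^{-|\beta|}$ gives
$$\sum_\beta|H_\beta|(R/2)^{|\beta|}\le2^qM,\qquad \sum_{|\beta|>j}|H_\beta|R_0^{|\beta|}\le2^qM(2R_0/R)^j.\tag{2}$$
Take $R=T^\gamma$ and $j=\lceil C'T/\log T\rceil$ with $C'$ large. Truncate $H$ at degree $j$ and take real parts of its coefficients. ∎

### 7.2 From Approximation to Prediction and Back

Let $\phi$ be the standard Gaussian density and $\|\cdot\|_\phi$ the norm of $L^2(\phi)$. The functions $h_\beta=\mathrm{He}_\beta/\sqrt{\beta!}$ are orthonormal. For a signed measure $\nu$ on $\mathcal V$, put
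$$w_\nu(x)=\int e^{x\cdot F-|F|^2/2}\,d\nu=\sum_\beta\frac{\int F^\beta d\nu}{\sqrt{\beta!}}\,h_\beta(x).$$
The input density in environment $Q$ is $w_Q\phi$. Uniformly in $Q$,
$$\sup_{|x|\le2\sqrt{\log n}}\frac1{w_Q(x)}\le L_n:=e^{2R_0\sqrt{\log n}+R_0^2/2}=n^{o(1)},\qquad \mathbb P_Q\big(|X|>2\sqrt{\log n}\big)=o(1/n).\tag{3}$$
We have $\partial^\gamma h_\beta=\sqrt{\beta!/(\beta-\gamma)!}\,h_{\beta-\gamma}$. Expanding $h_\beta(a+\varepsilon)$ in powers of $a$ therefore gives
$$\mathbb E\,h_\beta(a+\varepsilon)^2=\sum_{\gamma\le\beta}\frac{a^{2\gamma}\beta!}{(\gamma!)^2(\beta-\gamma)!}\le e^{2\sqrt{|\beta|}\,|a|_1}.\tag{4}$$

**Lemma 7.2.** Let $P=\sum p_\gamma x^\gamma$ be real with degree at most $J$. Put $\Delta=\|P\circ F-g\|_\infty$ and $N(P)=\sum|p_\gamma|J^{|\gamma|/2}$. If $\Delta\le1$, then uniformly in $P$, $g$ and $Q$,
$$\mathbb E\,\mathcal R_Q(\hat m_P)\le2\Delta^2+n^{-1+o(1)}(1+N(P))^2 .$$

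*Proof.* Write $w=w_Q$, $e_0=\hat w-w$ and $e_1=P(\nabla)e_0$.

There are $n^{o(1)}$ estimated Hermite coefficients. Each is unbiased, with variance at most $n^{-1+o(1)}$ by (4). The squared coefficients of $w$ at degree $j$ sum to at most $R_0^{2j}/j!$. For $|\gamma|\le J<j$ we have $j^{|\gamma|}\le J^{|\gamma|}e^j$. Hence
$$\mathbb E\|\partial^\gamma e_0\|_\phi^2\le J^{|\gamma|}\Big(n^{-1+o(1)}+\sum_{j>J}\frac{(eR_0^2)^j}{j!}\Big)\le J^{|\gamma|}n^{-1+o(1)} .$$
Minkowski's inequality gives $\mathbb E\|e_1\|_\phi^2\le N(P)^2n^{-1+o(1)}$.

Differentiating under the integral shows that
$$\tilde m:=P(\nabla)w/w=\mathbb E_Q[P(F(V))\mid X=\cdot\,].$$
So $|\tilde m-m_Q|\le\Delta$ and $|\tilde m|\le2$. Where $|e_0|<w/2$, we use
$$P(\nabla)\hat w/\hat w-\tilde m=(e_1-\tilde me_0)/\hat w .$$
Elsewhere, $|\hat m_P-m_Q|\le2\le4|e_0|/w$. In both cases
$$|\hat m_P-m_Q|\le\Delta+4(|e_0|+|e_1|)/w .$$
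Square this and integrate against $w\phi$ over $|x|\le2\sqrt{\log n}$. Use the bound $2$ outside that ball, and apply (3). ∎

**Lemma 7.3.** Let $\|g\|_\infty\le1$, with $g$ continuous, and let $0<c\le1$. Suppose $n\ge n_0(F)$ and $\mathfrak R_n(F,g)\le n^{-c}$. Then some entire function $H_n$ satisfies
$$\|H_n\circ F-g\|_\infty\le14\,n^{-c/2},\qquad |H_n(x)|\le n^{(1-c)/2+o(1)}e^{|x|^2/2}\quad(x\in\mathbb C^q).$$
The $o(1)$ depends only on $F$.

*Proof.* Fix a rule with values in $[-1,1]$ and worst-case expected risk at most $2n^{-c}$. Write $|\nu|$ for the total variation norm. First let $\nu$ have total mass zero, with $|\nu|\le1$ and $\|w_\nu\|_\phi^2\le1/(100nL_n)$. Then $\nu=Q-Q'$ for two environments.

By (3), the squared Hellinger distance between their input laws is at most
$$L_n\|w_\nu\|_\phi^2+o(1/n)\le1/(50n).$$
So the laws of the two samples are within $1/7$ in total variation. By Markov's inequality, in each environment the risk is at most $9n^{-c}$ with probability at least $7/9$. Hence one realization $m$ of the rule meets this bound in both environments.

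Since $\mathbb E_Qm_Q(X)=\int g\,dQ$, we get
$$\Big|\int g\,d\nu\Big|\le6n^{-c/2}+\Big|\int m\,w_\nu\phi\Big|\le7n^{-c/2}.$$
By homogeneity, every $\nu$ of mass zero satisfies
$$\Big|\int g\,d\nu\Big|\le7n^{-c/2}\big(|\nu|+10\sqrt{nL_n}\,\|w_\nu\|_\phi\big).$$
For general $\nu$, subtract the mass $\nu(\mathcal V)$ at the origin and use $|\nu(\mathcal V)|\le\min(|\nu|,\|w_\nu\|_\phi)$. This gives
$$\Big|\int g\,d\nu\Big|\le14n^{-c/2}|\nu|+M\|w_\nu\|_\phi,\qquad M=C\sqrt{L_n}\,n^{(1-c)/2}.$$

The right side is the support function of the convex set
$$\Big\{H\circ F+r:\ \sum_\beta\beta!\,H_\beta^2\le M^2,\ \|r\|_\infty\le14n^{-c/2}\Big\}\subset C(\mathcal V),$$
where $H=\sum H_\beta x^\beta$ has real coefficients. Each such $H$ obeys $|H(x)|\le Me^{|x|^2/2}$ by Cauchy–Schwarz, so the set is closed by Montel's theorem. By Hahn–Banach it contains $g$. ∎

### 7.3 Proof of Theorem 4.2

**(a) implies (b).** Put $G_{\beta\beta'}=\int F^{\beta+\beta'}d\mu$ and $b_\beta=\int gF^\beta d\mu$. These are the means of $\hat G$ and $\hat b$. Since $(2k)!\le n^{1/10}$, (4) gives
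$$\mathbb E\|\hat G-G\|^2+\mathbb E|\hat b-b|^2\le n^{-9/10+o(1)}.$$
With probability at least $1-n^{-1/3}$, both errors are at most $\lambda/2$. We work on this event.

Take $T=\lfloor\log n/(40C_F)\rfloor$. By (T1) and stability, there is a polynomial $P$, with coefficient vector $p$, such that
$$\deg P\le k,\qquad |p|\le2n^{1/40},\qquad \Delta_0:=\|P\circ F-g\|_\infty\le n^{-c_0}.$$
Here $c_0>0$ depends only on $C_F$ and $\delta$.

Let $\xi=\hat p-p$ and $A^2=\xi^\top G\xi=\|(\hat P-P)\circ F\|^2_{L^2(\mu)}$. We have
$$(\hat G+\lambda I)\xi=(b-Gp)+(\hat b-b)-(\hat G-G)p-\lambda p .$$
Taking the inner product with $\xi$ yields
$$A^2+\tfrac\lambda2|\xi|^2\le A\Delta_0+\lambda|\xi|\big(1+\tfrac32|p|\big).$$
Young's inequality then gives
$$A^2+\tfrac\lambda2|\xi|^2\le\Delta_0^2+2\lambda\big(1+\tfrac32|p|\big)^2\le n^{-2c_0}+Cn^{-1/5}.$$
Thus $\|\hat P\|_1\le n^{1/8+o(1)}$, and $r=\hat P\circ F-g$ is polynomially small in $L^2(\mu)$.

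The function $r$ is holomorphic and bounded by $n$ on a fixed neighborhood of $\mathcal V$. Truncate it at degree $C\log n$ and apply (T1), using $\mu\ge\kappa\,\mathrm{Leb}$. We obtain
$$\|r\|_\infty\le C_\kappa(\log n)^d\big(\|r\|_{L^2(\mu)}+1/n\big).$$
This proves the first claim.

Also, $N(\hat P)\le J^{k/2}\|\hat P\|_1\le n^{3/20+o(1)}$. Lemma 7.2, applied conditionally on the training sample, proves the second claim. The exceptional event contributes at most $4n^{-1/3}$.

**(b) implies (c).** An oracle can simulate a training sample with uniform latent law and labels in $\{\pm1\}$, and then run the method.

**(c) implies (a).** We may assume $c\le1$. For $u$ as in Definition 4.1, (T1) shows that $g=e^{-d\delta T}u$ belongs to $\mathcal G_\delta$. Apply Lemma 7.3 with $n=\lceil e^{C_1T}\rceil$ and $C_1$ large. Then $H=e^{d\delta T}H_n$ satisfies $\|H\circ F-u\|_\infty\le e^{-T}/2$. It is bounded by $e^{CT}$ on the polydisc of radius $\sqrt T$, so Lemma 7.1 applies. ∎

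### 7.4 Extension and Continuation

**Lemma 7.4 (Extension).** Let $F$ have order $\varrho$, and let $\psi:\Sigma\to[0,1]$ be psh. Let $\chi$ be smooth and compactly supported on $\Sigma$, with $\chi=1$ near $F(\mathcal V)$. Suppose $\psi\le a$ near $F(\mathcal V)$ and $\psi\ge b>a$ on $\operatorname{supp}\bar\partial\chi$.

For each $\epsilon>0$ there is $C$ with the following property. Let $u$ be holomorphic and bounded by one near $\operatorname{supp}\chi$, and let $t\ge1$ and $R\ge R_0+1$. Then some holomorphic $H$ on the polydisc of radius $R$ satisfies
$$\sup_{F(\mathcal V)}|H-u|\le Ce^{-(b-a)t},\qquad |H|\le\exp\big((1-b)t+\epsilon R^2+CR^\varrho\big).$$

*Proof.* Let $\Omega$ be the nowhere vanishing holomorphic $d$-form on $\Sigma$ determined by $\Omega\wedge(\wedge d\Phi)=dx_1\wedge\dots\wedge dx_q$. Up to a constant factor, $|\Omega|^2d\mathrm{vol}$ equals $d\tau:=|{\wedge}d\Phi|^{-2}d\mathrm{vol}$.

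Apply (T3) to $\bar\partial(\chi u\Omega)$, with $\varphi=2t\psi+\epsilon'|x|^2$ and $\epsilon'=\epsilon/(2q)$. Writing the solution as $r\Omega$, we get
$$\bar\partial r=u\,\bar\partial\chi,\qquad \int_\Sigma|r|^2e^{-\varphi}d\tau\le Ce^{-2bt}.$$
Near $F(\mathcal V)$, the function $r$ is holomorphic and $\varphi\le2at+C$. The mean value inequality gives $|r|\le Ce^{-(b-a)t}$ on $F(\mathcal V)$.

The function $h=\chi u-r$ is holomorphic on $\Sigma$. Since $\psi\le1$,
$$\int_\Sigma|h|^2e^{-\epsilon'|x|^2}d\tau\le Ce^{2(1-b)t}.$$
Set $h=0$ on the other components of $\{\Phi=0\}$. Let $D$ be the polydisc of radius $R+1$. There we have $\epsilon'|x|^2\le2\epsilon R^2$, and $|\Phi|\le M/e$ with $M=\exp(CR^\varrho)$. Applying (T4) to $\Phi/M$ gives an extension $H$ with
$$\int_D|H|^2\le CM^{2(q-d)}e^{2\epsilon R^2+2(1-b)t}.$$
The mean value inequality on unit polydiscs finishes the proof. ∎

**Lemma 7.5 (Continuation).** Let $d=1$. Suppose $F$ extends holomorphically to a Riemann surface $\mathcal M$ containing a complex neighborhood of $\mathcal V$. Suppose $\mathfrak R_n(F,g)\le n^{-c}$ for all large $n$, where $0<c\le1$. Then there is a subharmonic $\psi^*:\mathcal M\to[0,1]$, vanishing on $\mathcal V$, such that $g$ extends holomorphically to $\{\psi^*<c\}$.

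*Proof.* For $n=2^j$, use Lemma 7.3 to define
$$D_j=(H_{2n}-H_n)\circ F,\qquad \psi_j=\max\Big(0,\ c+\frac{2\log|D_j|}{\log n}\Big).$$
Then $\psi_j\le1+o(1)$ locally uniformly on $\mathcal M$, and $\psi_j=o(1)$ uniformly on $\mathcal V$. By (1), $\psi_j\le\Gamma/\delta+o(1)$ on some $\mathcal V_\delta$. So the regularized upper limit $\psi^*$ is subharmonic, takes values in $[0,1]$, and vanishes on $\mathcal V$.

On each compact subset of $\{\psi^*<c\}$, Hartogs' lemma gives $|D_j|\le2^{-\eta j}$ for some $\eta>0$ and all large $j$. Thus $H_{2^j}\circ F$ converges locally uniformly on this open set. Its limit equals $g$ on $\mathcal V$. ∎

### 7.5 Proofs of Theorems 4.4 and 4.5

**A barrier implies stability.** Choose $\chi$ equal to one on $F(\mathcal V_{\delta_2})$ and compactly supported in $F(\mathcal V_{\delta_3})$. For $u$ as in Definition 4.1, apply Lemma 7.4 to $e^{-d\delta_3T}u\circ F^{-1}$, with
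$$\epsilon=1,\qquad t=C_1T,\qquad R=T^{1/\max(2,\varrho)}.$$
Multiply the resulting function by $e^{d\delta_3T}$. For large $C_1$, it meets the conditions of Lemma 7.1.

**Stability implies a barrier.** Apply Definition 4.1 to the Chebyshev polynomials $u_j(v)=\cos(T\arccos v_j)$, obtaining $P_1,\dots,P_d$. Each $P_j\circ F-u_j$ is bounded by $e^{-T}$ on $\mathcal V$ and by $e^{CT}$ on $\mathcal V_{\delta_0/2}$. By (1), it is bounded by one on a fixed $\mathcal V_{\delta_3}$. On $\Sigma$, put
$$\psi_T=T^{-1}\log\max(1,|P_1|,\dots,|P_d|).$$
Since $\sinh(T\Gamma)\le\max_j|u_j|\le e^{T\Gamma}$, we have $\psi_T\circ F\to\Gamma$ on $\mathcal V_{\delta_3}$. Moreover,
$$0\le\psi_T(x)\le C_F+\frac{C_F}{\log T}\log^+|x| .$$
The regularized upper limit on $\Sigma$ is therefore psh, lies in $[0,C_F]$, and equals $\Gamma\circ F^{-1}$ on $F(\mathcal V_{\delta_3})$. Dividing it by $C_F$ gives a barrier.

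**The case $d=1$.** A barrier is bounded, subharmonic and nonconstant, so it forces transience. Conversely, suppose $\Sigma$ is transient. Then $\mathsf e$ is continuous and vanishes exactly on $F(\mathcal V)$. It is a barrier for any $0<\delta_2<\delta_3<\delta_0$ and small enough $\delta_1$. This proves Theorem 4.4. ∎

**Proof of Theorem 4.5.** Fix $0<\epsilon<\theta<\theta'<\theta(g)$. Choose $\chi$ equal to one on $\{\mathsf e<\theta\}$ and compactly supported in $\{\mathsf e<\theta'\}$. Apply Lemma 7.4 to a constant multiple of the extension of $g$, with
$$\psi=\mathsf e,\quad a=\epsilon,\quad b=\theta,\quad t=\tfrac12\log n,\quad R=2\sqrt J .$$
Since $\varrho<2$, we have $R^\varrho=o(\log n)$. Undo the scaling, truncate $H$ at degree $J$, and take real parts of the coefficients. By (2), the resulting $P$ satisfies
$$\|P\circ F-g\|_\infty\le Cn^{-(\theta-\epsilon)/2},\qquad N(P)\le n^{(1-\theta)/2+4\epsilon+o(1)}.$$
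Lemma 7.2 gives $\mathfrak R_n\le n^{-\theta+8\epsilon+o(1)}$. So the upper limit in the theorem is at most $-\theta(g)$.

If it were smaller, Lemma 7.5 would apply on $\mathcal M=\Sigma$ with some $c\in(\theta(g),1]$. By (T5), $\psi^*\le\mathsf e$. Then $g$ would extend to $\{\mathsf e<c\}$, contradicting the definition of $\theta(g)$. ∎

### 7.6 Proof of Theorem 5.1

Stability on any other cube is defined by affine rescaling.

**Step 1: the map $F_0(\ell)=(\ell,\mathrm{sp}(\ell))$ is stable on every cube $I^m$.** For $m=1$, take $\Phi(\ell,y)=e^y-e^\ell-1$. It has order one, and $d\Phi$ never vanishes.

The map $(\ell,y)\mapsto\zeta=e^\ell$ makes $\{\Phi=0\}$ a cover of $\mathbb C\setminus\{0,-1\}$. A point above $\zeta$ is a choice of $\log\zeta$ and $\log(1+\zeta)$. Loops around the two punctures change these choices independently. So this surface is the connected maximal abelian cover, which is transient by (T6).

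For general $m$, the manifold is a product of $m$ copies. The maximum of the $m$ escape probabilities is psh and continuous, and it vanishes exactly on $F_0(I^m)$. It is therefore a barrier, and Theorem 4.4 applies.

**Step 2: $F_0\circ\ell$ is stable for every analytic embedding $\ell:\mathcal V\to I^m$.** An analytic tubular neighborhood gives a real-analytic left inverse $\pi$ of $\ell$ near $\ell(\mathcal V)$. Choose a finite union of closed cubes $E\supset\ell(\mathcal V)$ inside its domain. Then $\pi$ is holomorphic and bounded on a complex neighborhood of $E$. For $u$ as in Definition 4.1, (T1) gives $|u\circ\pi|\le e^{CT}$ there.

By (T2), a real polynomial $p$ of degree at most $C_1T$ is within $e^{-T}/2$ of $u\circ\pi$ on $E$. Since $E$ contains a cube, (T1) gives $|p|\le e^{C_2T}$ on $I^m$. Apply Step 1 to $e^{-C_2T}p$ with parameter $\lceil(C_1+C_2+2)T\rceil$, and multiply back by $e^{C_2T}$.

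Now take $\ell$ to be $m$ coordinates of $Wh+b$ with linearly independent weight vectors. In case (ii), $F_0\circ\ell$ is an affine function of $F$. This proves (ii). In case (i), $\ell$ itself is not observed, and we recover its powers from one extra neuron.

**Step 3: a sampling inequality.** There are $c,C>0$, depending only on $m$, with the following property. If $\mathcal N$ is $c/K$-dense in $[0,1]^m$ and $\deg p\le K$, then
$$\max_{[0,1]^m}|p|\le C^K\max_{\mathcal N}|p|.\tag{5}$$

To see this, put $\tilde p=p\prod_i(4t_i(1-t_i))^K$, and let $t^*$ maximize $|\tilde p|$ on the cube. In one variable, a polynomial of degree at most $K$ is at most $4^K$ times larger on $[0,1]$ than on $[\frac14,\frac34]$. On the smaller interval, $4t(1-t)\ge\frac34$. For $p\neq0$, it follows that
$$4t_i^*(1-t_i^*)\ge\tfrac3{16}\ \text{ for each }i,\qquad |\tilde p(t^*)|\ge\big(\tfrac3{16}\big)^{mK}\max|p| .$$
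So $t^*$ stays away from the boundary. Bernstein's inequality gives $|\partial_i\tilde p|\le3K|\tilde p(t^*)|/\sqrt{t_i(1-t_i)}$. Hence $|p|\ge|\tilde p|\ge|\tilde p(t^*)|/2$ within distance $c/K$ of $t^*$. This proves (5).

**Step 4: a dense set of available exponentials.** For almost every $W$, its first $m$ rows are independent. Let $\ell$ be the first $m$ pre-activations, and write the next one as $\omega\cdot\ell+\omega_0$. By Fubini's theorem and the Borel–Cantelli lemma, almost every $W$ also satisfies
$$\operatorname{dist}(j\cdot\omega,\mathbb Z)\ge c\,|j|^{-m-1}\quad\text{for all }j\in\mathbb Z^m\setminus\{0\},\text{ for some }c>0.\tag{6}$$

Consider the points $j_0\omega\bmod\mathbb Z^m$ for $1\le j_0\le\Lambda$. By (6) and the Erdős–Turán–Koksma inequality (Kuipers and Niederreiter, 1974), their discrepancy is at most $C(M^{-1}+M^{2m+1}/\Lambda)$ for every integer $M\ge1$. They are therefore $\Lambda^{-\gamma}$-dense in $[0,1]^m$, for some fixed $\gamma\in(0,1)$ and all large $\Lambda$.

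Fix an integer $A\ge|\omega|_\infty$, and put $\Lambda=\lceil K^{1-\gamma/2}\rceil$. Let $\mathcal N$ consist of the points
$$\xi=j_0\omega+j,\qquad 1\le j_0\le\Lambda,\quad j\in\mathbb Z^m,$$
that lie in the cube $[A\Lambda,(A+1)\Lambda]^m$. These points have $0\le j_i\le(2A+1)\Lambda$. If $y_1,\dots,y_{m+1}$ are the outputs of the first $m+1$ neurons, then
$$e^{\xi\cdot\ell}=e^{-j_0\omega_0}(e^{y_{m+1}}-1)^{j_0}\prod_{i\le m}(e^{y_i}-1)^{j_i}.\tag{7}$$
The right side is entire in $y$. It is bounded by $e^{CK}$ on the polydisc of radius $K^{\gamma/2}$.

**Step 5: replacing the powers of $\ell$.** After rescaling its cube to unit size, $\mathcal N$ is $\Lambda^{-1-\gamma}$-dense. This spacing is $o(1/K)$, because $(1-\gamma/2)(1+\gamma)>1$. By (5), (T1) and Cauchy's estimate, every $p$ of degree at most $K$ satisfies
$$|\partial^\alpha p(0)|\le\alpha!\,C^K\max_{\mathcal N}|p| .$$
By Hahn–Banach, there is a signed measure $\tau_\alpha$ on $\mathcal N$ with $|\tau_\alpha|\le\alpha!\,C^K$ and $\int p\,d\tau_\alpha=\partial^\alpha p(0)$ for all such $p$.

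Apply this to the degree-$K$ Taylor polynomial of $\xi\mapsto e^{\xi\cdot\ell}$. For $\ell\in I^m$, its remainder on $\mathcal N$ is at most $(C\Lambda/K)^K$. So for $|\alpha|\le K$,
$$\Big|\int e^{\xi\cdot\ell}\,d\tau_\alpha(\xi)-\ell^\alpha\Big|\le\alpha!\,(CK^{-\gamma/2})^K.\tag{8}$$

Given $u$, apply Step 2 with parameter $2T$. It gives a polynomial $P(\ell,y_1,\dots,y_m)$ within $e^{-2T}$ of $u$, with degree $k'\le CT/\log T$ and $\|P\|_1\le e^{CT}$. Note that $k'!\le e^{CT}$.

Take $K=\lceil C_3T/\log T\rceil\ge k'$. Replace each $\ell^\alpha$ in $P$ by the integral in (8), expressed through (7). This produces an entire function $H(y)$. The additional error is at most
$$\exp\big((C-\gamma C_3/2+o(1))T\big),$$
with $C$ independent of $C_3$. For large $C_3$, the total error is below $e^{-T}/2$.

By (7) and the bound on $|\tau_\alpha|$, we have $|H|\le e^{C'T}$ on the polydisc of radius $T^{\gamma/3}$. Lemma 7.1 shows that $(y_1,\dots,y_{m+1})$ is stable. Since $B$ is injective, this vector is an affine function of $F$. This proves (i).

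**Step 6: minimal width.** Suppose $F(\mathcal V)$ lies in a $d$-dimensional affine subspace. The functions $P\circ F$ with $\deg P<T$ span fewer than $\binom{T+d}{d}$ dimensions. So some $u$ with $\deg u\le T$ and $\|u\|_\infty=1$ is orthogonal to all of them in $L^2(\mathcal V)$. By (T1),
$$\|P\circ F-u\|_{L^2}\ge\|u\|_{L^2}\ge cT^{-d}.$$
This contradicts stability for large $T$, and proves (iii). ∎

### 7.7 Proof of Theorem 5.2

Relabel the coordinates of $s$ so that $a_1\ne0$, and restrict $F$ to the line $(t,0,\dots,0)$. We claim that on some interval $I\subset[-1,1]$, this restriction extends holomorphically to $\mathbb C\setminus E$, where $E$ is closed, countable and disjoint from $I$.

We argue neuron by neuron, starting with $E=\varnothing$. Suppose a pre-activation has such an extension.

- If the activation is piecewise linear, shrink $I$ so that the pre-activation stays in one linear piece. Use that affine formula for the extension.
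- If the activation is meromorphic, add the preimage of its poles to $E$. This preimage misses $I$, where the pre-activation is real. It is closed and discrete in $\mathbb C\setminus E$, so the enlarged set is again closed and countable.

This proves the claim. If all activations are entire or piecewise linear, $E$ stays empty.

Now suppose $\mathfrak R_n(F,g)\le n^{-c}$ for some $c\in(0,1]$ and all large $n$. The same bound holds when the test environments are restricted to the segment above. Apply Lemma 7.5 with $\mathcal M=\mathbb C\setminus E$, after rescaling $I$. By (T5), $\psi^*$ is constant, hence zero. Therefore
$$g(t,0,\dots,0)=\tanh\big((a_1t+a_0)/2\big)$$
extends holomorphically to the connected set $\mathbb C\setminus E$. Its pole $(i\pi-a_0)/a_1$ must then lie in $E$. This happens for at most countably many $a_0$, and for none if $E$ is empty. ∎
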